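# PAC-Learning under Distance Ball Noise: The Spectrum of Sample Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under distance ball noise, an instance receives the label of a random instance near it. We ask how the number of examples needed to recover the noise-free concept can depend on the error bound $\epsilon$. For finite input spaces we give a complete answer. Every non-trivial learnable class has sample complexity $\Theta(\epsilon^{-\alpha})$, where $\alpha$ is $1$, $3/2$, $5/3$, $2$, or $2+1/k$ for a positive integer $k$. All these exponents occur, and a combinatorial rule tells which one applies. We also characterize the learnable classes on every bounded subset of $\mathbb R^d$. Finally, we show that one irrelevant attribute raises the exponent of thresholds from $2$ to $5/2$ on bounded domains, and that thresholds in the whole plane are not learnable.

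## 1 Introduction

Jabbari, Holte and Zilles [8] proposed a framework in which class noise may depend on the instance, the target concept and the distribution. One of their examples, which they attribute to Ben-David, is $\rho$-distance random classification noise, here called *distance ball noise*. To label $x$, the oracle draws a second instance from the underlying distribution, conditioned on lying within distance $\rho$ of $x$, and reports its true label. They show that thresholds on the line are learnable under this noise, while some classes of finite VC-dimension are not; see also [7]. They do not characterize the learnable classes or determine the sample complexity of any class.

Our question is *which sample complexities distance ball noise can produce*. Under random classification noise of a fixed rate, every finite class is learnable from $O(1/\epsilon)$ examples [9]. Under distance ball noise, an adversary who chooses the distribution also controls the noise. It can hide the label of an instance by making the neighbors of that instance heavy. The labels of those neighbors then carry information about the hidden label, so they must be hidden in turn by still heavier neighbors. It turns out that the size of the smallest such hierarchy appears in the exponent of the sample complexity. This yields an infinite discrete set of exponents on finite input spaces. By comparison, finite partial monitoring games have four possible regret rates [2], and finite feedback graphs have three [1].

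The closest later work is that of Bressan et al. [4]. They characterize when neighborhood averages can be learned from noise-free labels, and they propose learning from averaged labels as a research direction. We study the inverse of their problem: the labels are drawn according to the averages, and the concept must be recovered. Ramdas et al. [13] estimate a threshold under uniform feature noise, where the blurring does not depend on an unknown distribution. Learning from label proportions [12] also recovers a classifier from averages, but there the learner sees the instances over which each average is taken.

The statistical tools we use are classical. They are Le Cam's two-point method [10], the Hellinger modulus of Donoho and Liu [6], and the analysis of maximum likelihood through Hellinger affinities (e.g., [15]). Our main work lies in computing the modulus.

The contributions are: *(i)* a characterization of learnability on bounded domains, with worst-case exponent $3$; *(ii)* the sample complexity, up to constant factors, of every non-trivial class over every finite metric space, together with the exact set of exponents that occur; and *(iii)* the exponents of thresholds on intervals and boxes, and their non-learnability in the plane.

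## 2 Preliminaries

The input space $\mathcal X$ is a separable metric space, and $\rho>0$ is fixed. Let $B(x)=\{y\mid \operatorname{dist}(x,y)<\rho\}$. We call the elements of $B(x)$, including $x$ itself, the *neighbors* of $x$. Concepts are Borel sets, identified with their indicator functions. A concept class $\mathcal C$ has at least two members and satisfies the usual measurability conditions. Its growth function is denoted by $\Pi$.

**Definition 1.** [8] *For a concept $c$ and a distribution $D$, the noisy concept is*
$$\Phi_c(x)=\frac{D(B(x)\cap c)}{D(B(x))},\qquad x\in\operatorname{supp}(D).$$
*An example is a pair $(x,y)$, where $x\sim D$ and $y\in\{0,1\}$ equals $1$ with probability $\Phi_c(x)$.*

**Definition 2.** *For $\epsilon,\delta\in(0,1/2)$, let $m(\epsilon,\delta)$ be the least number of independent examples from which some algorithm, for every $c\in\mathcal C$ and every $D$, returns with probability at least $1-\delta$ a concept $h\in\mathcal C$ with $D(h\triangle c)\le\epsilon$. The class is* learnable *if $m$ is bounded by a polynomial in $1/\epsilon$ and $1/\delta$.*

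Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$ with $\mathcal X,\rho,\mathcal C$ and $\delta$ fixed. We do not consider running time.

Let $K$ be the supremum of the sizes of sets in which no two distinct instances are neighbors. It is finite if $\mathcal X$ is finite or a bounded subset of $\mathbb R^d$. We need a version of the Caro–Wei inequality [5, 14] for measures; a related version is used in [4].

**Lemma 1.** *For every distribution $D$ and Borel set $A$, $\displaystyle\int_A \frac{dD(x)}{D(B(x)\cap A)}\le K$.*

*Proof.* We may assume $D(A)>0$. Conditioning $D$ on $A$ leaves the integral unchanged, so assume $D(A)=1$. Draw $x_1,x_2,\ldots$ independently, and keep $x_i$ if none of its predecessors is its neighbor. At most $K$ instances are kept. Their expected number is $\sum_{i\ge1}E[(1-D(B(x)))^{i-1}]=E[1/D(B(x))]$. □

## 3 Learnability under distance ball noise

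We first reduce the learning problem to a question about pairs of concepts. For $K<\infty$, the reduction loses little even though the learner does not know $D$.

### 3.1 Separation between noisy concepts

Two distinct concepts $c,c'$ partition $\mathcal X$ into
$$P=c\cap c',\qquad Q=\mathcal X\setminus(c\cup c'),\qquad A=c\triangle c'.$$

**Definition 3.** *For a finite measure $D$, let*
$$g(x)=|D(B(x)\cap c)-D(B(x)\cap c')|,$$
$$u(x)=D(B(x)\cap P)+\tfrac12D(B(x)\cap A),\qquad v(x)=D(B(x)\cap Q)+\tfrac12D(B(x)\cap A).$$
*With $0/0=0$, the* separation *of $c$ and $c'$ under $D$ is*
$$I(D)=\int\frac{g^2}{uv}\,dD.$$
*Let $\gamma_{c,c'}(\epsilon)$ be the infimum of $I(D)$ over distributions with $D(A)\ge\epsilon$. Let $\gamma(\epsilon)$ be the infimum of $\gamma_{c,c'}(\epsilon)$ over distinct $c,c'\in\mathcal C$.*

Note that $I(\lambda D)=\lambda I(D)$. To show $\gamma_{c,c'}(\epsilon)=O(\epsilon^\alpha)$, it therefore suffices to give measures of total mass $\Theta(1)$ with $D(A)=\epsilon$ and $I(D)=O(\epsilon^\alpha)$.

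For $s,t\in[0,1]$, let $h^2(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2$. For $f,f':\mathcal X\to[0,1]$, let $H^2(f,f')=\int h^2(f(x),f'(x))\,dD(x)$. Then $H$ is the Hellinger distance between the corresponding laws of an example. Both $h$ and $H$ satisfy the triangle inequality.

**Lemma 2.** *For every distribution $D$, $I(D)/4\le H^2(\Phi_c,\Phi_{c'})\le I(D)/2$.*

*Proof.* Fix $x\in\operatorname{supp}(D)$, and put $s=\Phi_c(x)$, $t=\Phi_{c'}(x)$ and $M=D(B(x))=u+v$. Then $|s-t|=g/M$, $s+t=2u/M$ and $2-s-t=2v/M$. We have $s+t\le(\sqrt s+\sqrt t)^2\le2(s+t)$, and likewise for $1-s$ and $1-t$. Hence $h^2(s,t)$ lies between $Z/2$ and $Z$, where
$$Z=\frac{(s-t)^2}{s+t}+\frac{(s-t)^2}{2-s-t}=\frac{g^2}{2uv}.\qquad\square$$

**Proposition 1.** *For $\epsilon\le1/3$, $m(\epsilon,\delta)\ge2(1-2\delta)^2/\gamma(3\epsilon)$. This holds even if the learner knows $D$ and may return concepts outside $\mathcal C$.*

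*Proof.* If $D(c\triangle c')\ge3\epsilon$, no hypothesis has error at most $\epsilon$ for both targets. Successful learning from $m$ examples thus requires the two sample laws to have total variation distance at least $1-2\delta$. That distance is at most $\sqrt{mH^2(\Phi_c,\Phi_{c'})}\le\sqrt{mI(D)/2}$. □

### 3.2 A maximum likelihood strategy

The noisy minimum disagreement strategy of [8] compares the sample with an estimated noisy version of each concept. We keep this idea, but smooth the estimates and compare them by likelihood.

**Definition 4.** *Split a sample of size $2n$ into halves. Let $N(x)$ and $N_c(x)$ count the instances of the first half in $B(x)$ and in $B(x)\cap c$, and put*
$$f_c(x)=\frac{N_c(x)+1}{N(x)+2}.$$
*Using the second half, let $L(f)=\prod_{i=1}^n f(x_i)^{y_i}(1-f(x_i))^{1-y_i}$. The* maximum likelihood strategy *returns a concept $\hat c\in\mathcal C$ that maximizes $L(f_{\hat c})$.*

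There are at most $\Pi(n)$ distinct functions $f_c$, so the maximum exists.

**Theorem 1.** *There is an absolute constant $C$ such that the maximum likelihood strategy has error at most $\epsilon$ with probability at least $1-\delta$ whenever*
$$n\ge\frac{C K\ln(2\Pi(2n))}{\delta\,\gamma(\epsilon)}.$$

*Proof.* All implied constants in this proof are absolute. Let $c$ be the target and $\lambda=\ln(2\Pi(2n))$. A binomial variable $S$ with parameters $N$ and $s>0$ satisfies
$$E\Big[\frac1{S+1}\Big]\le\frac1{(N+1)s}.\tag{1}$$
Applying (1) to $N(x)$ and using Lemma 1 gives
$$\int E\Big[\frac1{N(x)+1}\Big]dD(x)\le\frac Kn.\tag{2}$$

We first show that all the estimates are accurate. The Vapnik–Chervonenkis relative deviation bounds [3, Theorem 5.1] state that, for a distribution $\nu$ and its empirical version $\nu_N$ on $N$ draws,
$$\Pr\Big[\sup_{c'\in\mathcal C}\frac{|\nu(c')-\nu_N(c')|}{\sqrt{\max(\nu(c'),\nu_N(c'))}}>t\Big]\le8\,\Pi(2N)\exp(-Nt^2/4).$$
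The quotient is at least $|\sqrt{\nu(c')}-\sqrt{\nu_N(c')}|$. Fix $x$ and condition on $N(x)=N\ge1$. Apply the bound with $\nu=D(\cdot\mid B(x))$ to $\mathcal C$ and to the class of complements. Integrating the tails gives
$$E\sup_{c'}h^2\big(N_{c'}(x)/N,\Phi_{c'}(x)\big)=O(\lambda/N).$$
Smoothing changes the estimate by at most $1/(N+2)$, and $h^2(s,t)\le2|s-t|$. Hence $E\sup_{c'}h^2(f_{c'}(x),\Phi_{c'}(x))=O(\lambda/(N+1))$, which also holds for $N=0$. By (2),
$$E\sup_{c'}H^2(f_{c'},\Phi_{c'})=O(K\lambda/n).\tag{3}$$

Next, consider the non-negative quantity
$$\chi=\int\Big(\frac{\Phi_c^2}{f_c}+\frac{(1-\Phi_c)^2}{1-f_c}-1\Big)dD.$$
Given $N(x)=N$, inequality (1) bounds the expectation of the integrand by $\frac{N+2}{N+1}-1=\frac1{N+1}$. Thus $E\chi\le K/n$, by (2).

Now condition on the first half of the sample. For each candidate $f$,
$$E\frac{L(\Phi_c)}{L(f_c)}=(1+\chi)^n,\qquad E\sqrt{\frac{L(f)}{L(\Phi_c)}}=\Big(1-\frac{H^2(f,\Phi_c)}2\Big)^n.$$
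By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\frac\delta4\exp(-n\chi)\le\frac{L(f_c)}{L(\Phi_c)}\le\frac{L(f_{\hat c})}{L(\Phi_c)}\le\Big(\frac{4\Pi(n)}\delta\Big)^2\exp\big(-nH^2(f_{\hat c},\Phi_c)\big).$$
On this event, $nH^2(f_{\hat c},\Phi_c)\le n\chi+2\lambda+3\ln(4/\delta)$. Apply Markov's inequality also to $\chi$ and to (3), each with failure probability $\delta/4$. The triangle inequality then gives, with probability at least $1-\delta$,
$$H^2(\Phi_{\hat c},\Phi_c)=O\big(K\lambda/(\delta n)\big).$$
For large $C$ this is less than $\gamma(\epsilon)/4$, so Lemma 2 implies $D(\hat c\triangle c)<\epsilon$. □

### 3.3 Locally nested classes

Averaging can erase the difference between two concepts that exchange the labels of two neighbors. When $K<\infty$, this is the only obstacle to learning.

**Definition 5.** *A class is* nested *if it is totally ordered by inclusion. It is* locally nested *if, for all $c,c'\in\mathcal C$, no instance of $c\setminus c'$ is a neighbor of an instance of $c'\setminus c$.*

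**Lemma 3.** *Let $K<\infty$. If $\mathcal C$ is locally nested, then $\gamma(\epsilon)\ge4\epsilon^3/K^2$. If $\mathcal C$ is nested, then $\gamma(\epsilon)\ge4\epsilon^{5/2}/K$.*

*Proof.* Fix $c,c'$ and a distribution $D$. Write $I=I(D)$ and $M=u+v\le1$. Since $uv\le M^2/4$,
$$\int g^2\,dD\le\int (g/M)^2\,dD\le I/4.$$
For $x\in A$, local nestedness gives $g(x)=D(B(x)\cap A)$. Hence $\int_A g^{-1}dD\le K$ by Lemma 1. Hölder's inequality yields
$$D(A)=\int_A(g^2)^{1/3}(g^{-1})^{2/3}dD\le(I/4)^{1/3}K^{2/3}.$$
In the nested case, $g(x)=D(B(x)\cap A)$ for every $x$. The neighbor relation is symmetric, so $\int_A M\,dD=\int g\,dD\le(I/4)^{1/2}$. Therefore
$$D(A)=\int_A(g^2/M^2)^{1/5}M^{2/5}(g^{-1})^{2/5}dD\le(I/4)^{2/5}K^{2/5}.\qquad\square$$

**Theorem 2.** *Let $K<\infty$. Then $\mathcal C$ is learnable iff it is locally nested. In that case, with an absolute implied constant,*
$$m(\epsilon,\delta)=O\Big(\frac{K^4}{\delta\epsilon^3}\ln\frac K{\epsilon\delta}\Big).$$

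*Proof.* Suppose $a\in c\setminus c'$ and $a'\in c'\setminus c$ are neighbors. Under the uniform distribution on $\{a,a'\}$, both targets produce fair coin flips as labels, although $D(c\triangle c')=1$. Thus $\mathcal C$ is not learnable (cf. [8, Lemma 1]).

Conversely, a locally nested class shatters no set containing two distinct neighbors. Its VC-dimension is at most $K$, so $\Pi(2n)\le(2n+1)^K$ by Sauer's lemma. Now apply Theorem 1 and Lemma 3. □

We will see that the exponent $3$ is needed already for two concepts on four instances.

## 4 Sample complexity exponents

### 4.1 Finite input spaces

In this subsection, $\mathcal X$ is finite and $\mathcal C$ is locally nested. Fix distinct $c,c'\in\mathcal C$, with $P,Q,A$ as before.

A *profile* is a probability vector $w$ on $A$. It describes how the adversary divides the mass on which $c$ and $c'$ disagree. An instance $x$ is *silent* for $w$ if
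$$\sum_{a\in B(x)\cap A}(c(a)-c'(a))\,w(a)=0.$$
The label of a silent instance does not help to tell $c$ from $c'$. By local nestedness, no instance in $\operatorname{supp}(w)$ is silent. The following definition describes how the adversary can hide instances that are not silent.

**Definition 6.** *A* shield *for $x$ is a finite rooted tree whose nodes are labeled by instances, with repetitions allowed, such that*

- *the root is labeled $x$;*
- *each inner node, labeled $y$ say, has exactly two children, one labeled from $B(y)\cap P$ and one from $B(y)\cap Q$;*
- *every leaf is labeled by an instance that is silent for $w$.*

*Let $\ell_w(x)$ be the least number of inner nodes in a shield for $x$, or $\infty$ if there is none. Put*
$$k=\min_w\ \max_{a\in\operatorname{supp}(w)}\ell_w(a)\ \in\{1,2,\ldots\}\cup\{\infty\}.$$

Thus $\ell_w(x)=0$ for silent $x$. For all other $x$, with $\min\emptyset=\infty$,
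$$\ell_w(x)=1+\min_{y\in B(x)\cap P}\ell_w(y)+\min_{z\in B(x)\cap Q}\ell_w(z).\tag{4}$$

When $k=\infty$, two weaker ways of hiding may remain.

**Definition 7.** *An instance of $P\cup Q$ is* free *for $w$ if it is silent or has neighbors in both $P$ and $Q$. The pair $c,c'$ is* maskable *if, for some profile $w$, every instance in $\operatorname{supp}(w)$ has a free neighbor.*

*For $R\in\{P,Q\}$, an $R$-*exit *of $a\in A$ is a pair of neighbors $b,b'\in R$ with $b\in B(a)$ and $b'\notin B(a)$. Let $j\in\{0,1,2\}$ be the maximum, over $a\in A$, of the number of sets $R\in\{P,Q\}$ for which $a$ has an $R$-exit. With $1/\infty=0$, put*
$$\alpha(c,c')=\begin{cases}2+\dfrac1k&\text{if the pair is maskable,}\\[6pt]2-\dfrac1{j+1}&\text{otherwise.}\end{cases}$$

A pair with $k<\infty$ is maskable, since the children of the root of a shield are labeled by free instances. We call $\mathcal C$ *non-trivial* unless it consists of just a concept and its complement. Our main result is the following.

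**Theorem 3.** *Let $\mathcal X$ be finite and let $\mathcal C$ be non-trivial and learnable. Let $\alpha$ be the maximum of $\alpha(c,c')$ over distinct $c,c'\in\mathcal C$. Then*
$$m(\epsilon,\delta)=\Theta(\epsilon^{-\alpha}),\qquad \alpha\in\Big\{1,\frac32,\frac53,2\Big\}\cup\Big\{2+\frac1k\ \Big|\ k=1,2,\ldots\Big\}.$$
*The maximum likelihood strategy attains this rate.*

The proof rests on two lemmas. The first constructs hard distributions, and the second shows that there are no harder ones.

**Lemma 4.** *If $P\cup Q\ne\emptyset$, then $\gamma_{c,c'}(\epsilon)=O(\epsilon^{\alpha(c,c')})$.*

*Proof.* In each case we give a measure with $D(A)=\epsilon$ and total mass between $1$ and $|\mathcal X|$. Unspecified masses are zero. Always $g\le\epsilon$, and an instance $x$ contributes $D(x)g(x)^2/(u(x)v(x))$ to $I(D)$.

*Case 1: $k<\infty$.* Take a profile $w$ attaining $k$, and let $t=\epsilon^{1/k}$. Put $D=\epsilon w$ on $A$ and $D(x)=t^{\ell_w(x)}$ on $P\cup Q$, where $t^\infty=0$. The leaves of a shield for any $a\in\operatorname{supp}(w)$ have mass $1$.

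Silent instances contribute nothing. Let $x$ be any other instance of positive mass. Then $D(x)\le t^{\ell_w(x)}$; for $x\in A$ this follows from $\ell_w(x)\le k$. By (4), $u(x)v(x)\ge t^{\ell_w(x)-1}$. Hence $x$ contributes at most $t\epsilon^2=\epsilon^{2+1/k}$.

*Case 2: the pair is maskable and $k=\infty$.* Take a profile $w$ witnessing maskability. Put $D=\epsilon w$ on $A$, and give every free instance mass $1$. A free instance that is not silent has a neighbor in the other one of the sets $P,Q$, and that neighbor is also free. So it has $u,v\ge1$ and contributes at most $\epsilon^2$. For $a\in\operatorname{supp}(w)$, one of $u(a),v(a)$ is at least $1$ and the other is at least $D(a)/2$. Thus $a$ contributes at most $2\epsilon^2$.

*Case 3: the pair is not maskable.* Let $\beta=j/(j+1)$, so that $\alpha(c,c')=1+\beta$ and
$$\beta j+2-j=2-\beta.\tag{5}$$
Give mass $\epsilon$ to an instance $a\in A$ attaining $j$. If $j=0$, give mass $1$ to any one instance of $P\cup Q$. It contributes at most $2\epsilon$, and $a$ contributes at most $4\epsilon$.

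If $j\ge1$, choose one exit $(b,b')$ of $a$ in each of the $j$ sets, and put $D(b)=\epsilon^\beta$ and $D(b')=1$. Then $g(b')=0$. Also $u(b)v(b)\ge\epsilon/2$, so $b$ contributes at most $2\epsilon^{1+\beta}$. Finally, $u(a)v(a)\ge\epsilon^{\beta j}(\epsilon/2)^{2-j}$, so $a$ contributes $O(\epsilon^{1+\beta})$ by (5). □

**Lemma 5.** $\gamma_{c,c'}(\epsilon)=\Omega(\epsilon^{\alpha(c,c')})$.

*Proof.* Suppose not. Then there is a sequence of distributions $D$ along which
$$\epsilon:=D(A)>0,\qquad I:=I(D)=o(\epsilon^{\alpha(c,c')}).$$
All limits below are taken along this sequence. Passing to a subsequence, we may assume that $(D(a)/\epsilon)_{a\in A}$ converges to a profile $w$. Silence and freeness now refer to $w$.

There is a constant $\eta\in(0,1)$ such that eventually $D(a)\ge\eta\epsilon$ for all $a\in\operatorname{supp}(w)$, and $g(x)\ge\eta\epsilon$ for all non-silent $x$. Each term of $I$ is at most $I$, so
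$$D(x)\le\frac{I}{\eta^2\epsilon^2}\,u(x)v(x)\qquad\text{for all non-silent }x.\tag{6}$$

*Case 1: the pair is maskable.* Put $r=4|\mathcal X|^2I/(\eta^2\epsilon^2)$. Then $r=o(\epsilon^{1/k})$, so eventually $r<\eta$. We claim that
$$D(x)\ge\eta\epsilon\quad\Longrightarrow\quad \ell_w(x)<\infty\ \text{ and }\ D(x)\le r^{\ell_w(x)}.\tag{7}$$

We use induction over the instances in order of decreasing mass. The claim is clear for silent $x$. Let $x$ be non-silent with $D(x)\ge\eta\epsilon$. Since $u,v\le1$, inequality (6) gives
$$\min(u(x),v(x))\ge D(x)/r\ge\epsilon.$$
The set $A$ contributes at most $\epsilon/2$ to each of $u(x)$ and $v(x)$. Hence there are $y\in B(x)\cap P$ and $z\in B(x)\cap Q$ with
$$D(y)\ge\frac{u(x)}{2|\mathcal X|},\qquad D(z)\ge\frac{v(x)}{2|\mathcal X|}.$$
Now (6) yields $D(x)\le rD(y)D(z)$. In particular, $y$ and $z$ are strictly heavier than $x$, so the induction hypothesis applies to them. By (4), $\ell_w(x)$ is finite and
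$$D(x)\le r^{1+\ell_w(y)+\ell_w(z)}\le r^{\ell_w(x)}.$$
This proves (7).

By the definition of $k$, some $a\in\operatorname{supp}(w)$ has $\ell_w(a)\ge k$. If $k=\infty$, this contradicts (7). Otherwise (7) gives $\eta\epsilon\le r^k=o(\epsilon)$, again a contradiction.

*Case 2: the pair is not maskable.* Put $\beta=j/(j+1)$ and $s=I/\epsilon$. Then $s=o(\epsilon^\beta)$, and in particular $s\to0$. Some $a\in\operatorname{supp}(w)$ has no free neighbor. Each $b\in B(a)\cap P$ is therefore non-silent and has no neighbor in $Q$. So $v(b)\le\epsilon/2$, and (6) gives $D(b)=O(s)\,u(b)$. Summing,
$$u(a)\le\epsilon/2+O(s)\sum_{b\in B(a)\cap P}u(b).\tag{8}$$
It follows that $u(a)=O(\epsilon+s)=O(\epsilon^\beta)$.

If $a$ has no $P$-exit, then $B(b)\cap P\subseteq B(a)$ for each $b$ in the sum, so $u(b)\le u(a)+\epsilon/2$. Since $s\to0$, inequality (8) then gives the stronger bound $u(a)=O(\epsilon)$. The same statements hold for $v(a)$ and $Q$.

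The instance $a$ has exits in at most $j$ of the two sets, and $\epsilon\le\epsilon^\beta$. By (5), $u(a)v(a)=O(\epsilon^{2-\beta})$. Applying (6) to $a$ gives $I=\Omega(\epsilon^{1+\beta})$, a contradiction. □

*Proof of Theorem 3.* By Theorem 2, $\mathcal C$ is locally nested. A complementary pair has $\alpha(c,c')=1$, the least possible value. Since $\mathcal C$ is non-trivial, the maximum $\alpha$ is therefore attained by a pair with $P\cup Q\neq\emptyset$. There are finitely many pairs, so Lemmas 4 and 5 give $\gamma(\epsilon)=\Theta(\epsilon^\alpha)$. Proposition 1 gives the lower bound on $m$. Theorem 1, with $\Pi\le|\mathcal C|$, gives the upper bound. □

### 4.2 Realizing the exponents

No value can be removed from the list in Theorem 3.

**Proposition 2.** *Each exponent listed in Theorem 3 is attained by a class of two concepts over a finite subset of some Euclidean space. The exponents attained by non-trivial nested classes over finite spaces are exactly the listed values that are at most $7/3$.*

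*Proof.* Every finite graph is the neighbor graph of a Euclidean point set (cf. [11]). Indeed, let $G$ be its adjacency matrix. For small $\tau>0$, the matrix $\mathrm{Id}+\tau G$ is positive definite and hence is a Gram matrix. The resulting points have squared distance $2-2\tau$ along edges and $2$ otherwise. Scale them by $\rho/\sqrt2$.

It remains to give the graphs. Instances named $p$ lie in $P$, and instances named $q$ lie in $Q$. Further, $a\in c\setminus c'$ and $a'\in c'\setminus c$.

- *Exponents $1$, $3/2$, $5/3$.* Take, respectively, two isolated instances $a,p$; the path $a,p_1,p_0$; and the path $q_0,q_1,a,p_1,p_0$. In each graph $a$ has no free neighbor, and $j=0,1,2$, respectively.
- *Exponent $2$.* Take the path $a,p,q$. Then $p$ is free, and $k=\infty$ because $a$ has no neighbor in $Q$.
- *Exponent $3$.* Take the cycle $a,p,a',q$. For the uniform profile, $p$ and $q$ are silent, so $k=1$.
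- *Exponent $5/2$.* Take the path $a,q_1,q_0,q_2,a'$, and join a further instance $p$ to $a,a',q_1,q_2$. For the uniform profile, $p$ and $q_0$ are silent, $\ell_w(q_1)=\ell_w(q_2)=1$, and $\ell_w(a)=\ell_w(a')=2$. For any profile, the only neighbor in $Q$ of an instance in its support is non-silent. Hence $k=2$.
- *Exponent $2+1/k$ with $k\ge3$.* Take a path $p_0,\ldots,p_{k-2}$ and instances $q_0,q_1,a$. Join $q_0$ to $q_1$ and to every $p_i$. Join $a$ to $q_1$ and to every $p_i$ with $i\ge1$. Join $q_1$ to $p_{k-3}$. There is only one profile, and the silent instances are $p_0$ and $q_0$. By (4), $\ell_w(p_i)=i$, $\ell_w(q_1)=k-2$, and $\ell_w(a)=1+1+(k-2)=k$.

All these classes are locally nested, and those with exponent at most $7/3$ are nested. Conversely, for a nested pair no neighbor of an instance $a\in\operatorname{supp}(w)$ is silent. Both children of the root of a shield for $a$ are then inner nodes, so $k\ge3$. □

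### 4.3 Thresholds on infinite input spaces

Let $\rho=1$, and consider the nested class of thresholds $c_\theta=\{x\in\mathcal X\mid x_1\ge\theta\}$ on $\mathcal X\subseteq\mathbb R^d$ with the Euclidean metric. On each fixed finite $\mathcal X$, its exponent is at most $7/3$. An infinite space gives the adversary more options, and the attributes that the concepts ignore become important.

**Theorem 4.** *Let $r\ge2$ and $d\ge2$. The class of thresholds has the following properties.*

1. *On $[-r,r]$, its sample complexity is $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$.*
2. *On $[-r,r]^d$, its sample complexity is $\Omega(\epsilon^{-5/2})$ and $O(\epsilon^{-5/2}\log(1/\epsilon))$.*
3. *On $\mathbb R^d$, it is not learnable. In fact, $m(1/24,1/4)=\infty$.*

*Proof.* We have $\Pi(n)\le n+1$. By Proposition 1 and Theorem 1, the first two parts follow once we determine the order of $\gamma$.

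*Part 1.* Take mutual neighbors $q<a<p$ with masses $1,\epsilon,1$, and two thresholds that differ on $a$ alone among these points. This gives $\gamma(\epsilon)=O(\epsilon^2)$.

Conversely, fix two thresholds and a distribution with $D(A)=\epsilon$. The interval $A$ lies to the right of $Q$ and to the left of $P$. Intersecting $A$ with a suitable half-open unit interval gives an interval $A'$ of mutual neighbors with mass $\Omega(\epsilon)$. Let $a_0\in A'$ be a median of $D$ on $A'$. Put $\mu_P=D(B(a_0)\cap P)$ and $\mu_Q=D(B(a_0)\cap Q)$.

Suppose $\mu_P\ge\max(\mu_Q,\epsilon)$. Every $b\in B(a_0)\cap P$ is a neighbor of all instances of $A'\cap[a_0,\infty)$, so $g(b)=\Omega(\epsilon)$. Its neighbors in $Q$ belong to $B(a_0)$, so $v(b)\le\mu_Q+\epsilon/2\le2\mu_P$. These instances $b$ have total mass $\mu_P$, and therefore $I(D)=\Omega(\epsilon^2)$. The case $\mu_Q\ge\max(\mu_P,\epsilon)$ is symmetric.

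In the remaining case, $\mu_P<\epsilon$. Every $a\in A'$ with $a\le a_0$ has $B(a)\cap P\subseteq B(a_0)$. Hence $u(a)\le2\epsilon$, while $g(a)=\Omega(\epsilon)$. These instances have mass $\Omega(\epsilon)$, so again $I(D)=\Omega(\epsilon^2)$.

*Part 2.* Lemma 3 gives $\gamma(\epsilon)=\Omega(\epsilon^{5/2})$. For the converse, we work in the plane of the first two coordinates, with $c=c_{-0.05}$ and $c'=c_{0.05}$. Let $N=\lceil\epsilon^{-1/4}\rceil$, $\tau=1/(100N)$ and $z=(0.6,0.8)$. For $1\le i\le N$, put
$$a_i=i\tau\,(0.8,-0.6),\qquad p_i=a_i+\sqrt{1-\tau^2}\,z,\qquad q_i=a_i-\sqrt{1-\tau^2}\,z.$$
Then $a_i\in A$, $p_i\in P$ and $q_i\in Q$. Moreover,
$$\|p_i-a_l\|^2=\|q_i-a_l\|^2=1-\tau^2+(i-l)^2\tau^2,$$
so $p_i$ and $q_i$ are neighbors of $a_l$ exactly when $i=l$. Give mass $\epsilon/N$ to each $a_i$, mass $1/N$ to each $p_i$ and $q_i$, and mass $1$ to each of the four points $(\pm0.1,\pm1.3)$.

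These four points are neighbors of no $a_i$ and contribute nothing. Each $p_i$ lies within $0.02$ of $z$, and so is a neighbor of both points $(\pm0.1,1.3)$. Likewise, each $q_i$ is a neighbor of both points $(\pm0.1,-1.3)$. Thus $u,v\ge1$ and $g=\epsilon/N$ at every $p_i$ and $q_i$. At every $a_i$ we have $u,v\ge1/N$ and $g=\epsilon$. Hence
$$I(D)\le2\epsilon^2/N^2+\epsilon^3N^2=O(\epsilon^{5/2}).$$

*Part 3.* Keep $c$ and $c'$, and consider the points
$$a=(0,0),\quad p=(0.1,0),\quad q=(-0.1,0.6),\quad q'=(-0.1,-0.6).$$
All pairs except $q,q'$ are neighbors. Form $T$ *sites* by translating these four points by $(0,3i)$ for $1\le i\le T$. Instances in different sites are not neighbors.

We choose $D$ at random. Independently at each site, pick a subset according to the following table and spread mass $1/T$ uniformly over it.

| Target | Subsets and their probabilities |
|---|---|
| $c$ | $\{a,q\}$: $2/12$; $\ \{p,q\}$: $4/12$; $\ \{p,q'\}$: $6/12$ |
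| $c'$ | $\{a,p\}$: $2/12$; $\ \{p,q,q'\}$: $9/12$; $\ \{p\}$: $1/12$ |

Consider one example from a given site, averaged over the choice of subset. In both rows, its instance is $a,p,q,q'$ with probabilities $\frac1{12},\frac5{12},\frac3{12},\frac3{12}$. In the first row every label is a fair coin flip. In the second row this is clear at $a$, $q$ and $q'$. It also holds at $p$, because the example $(p,1)$ has probability
$$\frac1{12}\cdot\frac12+\frac3{12}\cdot\frac13+\frac1{12}\cdot1=\frac5{24}.$$
So the example has the same law in both rows.

The sites of $m$ examples are uniform and independent of the chosen subsets. Given that the sites are distinct, the two sample laws coincide. Their total variation distance is therefore at most $m^2/T$.

A threshold gives all copies of $a$ the same label, and $c$ and $c'$ give them opposite labels. In both rows, by the law of large numbers, these copies have total mass above $1/24$ with probability tending to $1$ as $T\to\infty$. For any fixed $m$ and any learner, the probabilities of error above $1/24$ in the two rows thus sum to at least $1-o(1)$. For large $T$, some target and some realization of $D$ have failure probability above $1/4$. □

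Part 3 contrasts with the learnability of thresholds on the whole line [8, Theorem 1]. It also exhibits an obstacle different from that of [8, Lemma 1]. For each fixed $D$, thresholds that differ on a set of positive mass have different noisy concepts. Learning fails because the sample does not reveal the local structure of $D$.

## 5 Conclusions

On bounded subsets of $\mathbb R^d$, distance ball noise permits learning exactly for the locally nested classes. On finite domains, the sample complexity exponent is determined by the neighbor graph through shields, free instances and exits. Its possible values are $1$, $3/2$, $5/3$, $2$ and the sequence $3,5/2,7/3,9/4,\ldots$, and one strategy attains the optimal rate in every case.

Our examples for large $k$ use spaces of growing dimension, and we do not know which exponents occur in a fixed dimension. We also leave open the set of exponents on infinite bounded domains, the need for the logarithmic factors in Theorem 4, and a characterization of learnability when $K=\infty$.

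## References

1. N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.
2. G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39:967–997, 2014.
3. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
4. M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Learning conditional averages. arXiv:2602.11920, 2026.
5. Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.
6. D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.
7. S. Jabbari Arfaee. *PAC-Learning with Label Noise*. Master's thesis, University of Alberta, 2011.
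8. S. Jabbari, R. Holte, and S. Zilles. PAC-learning with general class noise models. In *KI*, 2012.
9. P. Laird. *Learning from Good and Bad Data*. Kluwer Academic Publishers, 1988.
10. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.
11. H. Maehara. Space graphs and sphericity. *Discrete Applied Mathematics*, 7:55–64, 1984.
12. N. Quadrianto, A. Smola, T. Caetano, and Q. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10:2349–2374, 2009.
13. A. Ramdas, B. Póczos, A. Singh, and L. Wasserman. An analysis of active learning with uniform feature noise. arXiv:1505.04215, 2015.
14. V. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.
15. T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.
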